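# When Is Min Pacing Enough? Hierarchies of Budget and ROS Constraints in Stochastic Truthful Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertisers place budgets and return-on-spend (ROS) targets on single campaigns, on groups of campaigns, and on whole accounts. *Min pacing* gives each constraint its own feedback controller and lets each campaign use the smallest bid multiplier proposed to it. Balseiro et al. showed that this architecture has $O(\sqrt T)$ regret for one campaign with one budget and one ROS constraint, under regularity assumptions. We determine the systems of constraints for which it works, when auctions are truthful and rounds are i.i.d.

If the sets of campaigns covered by the constraints are nested or disjoint, min pacing has $O(\sqrt T)$ regret, respects all budgets, and violates each ROS constraint by $O(\sqrt T\log T)$. Apart from boundedness, the only distributional assumption is that each ROS constraint covers some strictly profitable inventory. For every other family of sets, there is an instance with linear regret. When all constraints are budgets and each campaign is subject to at most $D$ of them, the asymptotic worst-case fraction of the optimum is exactly $1/D$. Finally, when two constraints cross and each alone sets the bids of its unshared campaigns, no continuous rule for the shared campaign other than the Lagrangian formula can always keep regret and violation sublinear.

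## 1 Introduction

An advertising account is usually governed by many constraints. A campaign may have a daily budget, belong to a portfolio with an ROS target, and draw on an account budget shared with other portfolios. Lagrangian duality prescribes a bid that combines the dual variables of all these constraints in one formula. However, the constraints are often enforced by separate services, which were not designed around such a formula.

Balseiro, Bhawalkar, Feng, Lu, Mirrokni, Sivan and Wang [BBF+23] asked how much coordination these services need. For one budget and one ROS constraint on the same campaign, they found that very little suffices: each service computes the bid it would place on its own, and the lower bid is submitted. Their setting has a single multiplier, so the optimum is determined by whichever constraint binds first. With several campaigns, many constraints bind at once and the campaigns compete for shared resources. A service that holds one campaign back then changes the feedback of services that control other campaigns.

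We ask when taking the minimum is still enough. In the stochastic truthful model, we show that the answer depends only on whether the constraints form a hierarchy.

### 1.1 Pacing Services

The *scope* of a constraint is the set of campaigns that it covers. The service for a constraint observes the total spend and value in its scope and proposes a bid multiplier. It does not know which other services exist, what they propose, or whether its own proposal was used.

Two scopes *cross* if they intersect and neither contains the other. A family with no crossing pair is *laminar*. The hierarchy of campaigns, portfolios and accounts is laminar. A budget for a country and a budget for a product line typically cross.

### 1.2 Our Results

**Algorithmic implementation.** Every service runs the multiplicative dual update of [BBF+23], with its own initial value and its own step size of order $T^{-1/2}$. We add no projections, resets or messages between services.

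**Theoretical evaluation.** We consider one advertiser, $T$ i.i.d. rounds of bounded truthful auctions, and regret against the best feasible bids in hindsight. Our main result, Theorem 3.2, is that min pacing has $O(\sqrt T)$ regret on every laminar family, provided that each ROS constraint has a positive profit margin. The bound allows atoms, flat response curves, and any number of constraints that bind at equal or nearly equal multipliers. The constant depends only on the number of constraints and on one parameter that bounds the margins, budget rates, targets and controller settings. It grows quickly with the number of constraints, and we have not optimized it.

| Scopes | Constraints | Min pacing |
|---|---|---|
| Any laminar family | Budgets, and ROS with a margin | Regret $O(\sqrt T)$ |
| Any other family | Suitably chosen budgets | Regret $\Omega(T)$ on some instance |
| At most $D$ per campaign | Budgets | Fraction $1/D$ of the optimum up to $O(\sqrt T)$, which is tight |

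*Table 1: Results for truthful auctions and i.i.d. rounds.*

The failure on crossing scopes is not special to the minimum. For two crossing constraints, Proposition 3.6 rules out every continuous way of combining their proposals on the shared campaign except the Lagrangian formula.

**Technical contribution.** Min pacing is not dual descent, and its state need not settle near a point. A service that is overruled accumulates slack, which it later releases at the expense of other campaigns. When the price distribution has atoms, spend can also stay far from its optimal rate in every round, although the multipliers are nearly optimal.

We sort the campaigns by their optimal multipliers and argue by induction along this order. The main step shows that the spending error of the lower campaigns is essentially the drift of a small function of the state, which we call a corrector. Subtracting the correctors hides those campaigns from the services above them. We carry out this construction at every resolution $\delta$ and integrate over $\delta$. The curvature of the correctors is localized, so the integration loses no logarithmic factor.

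### 1.3 Related Work

The closest work is [BBF+23]. Its regret bound concerns one campaign and assumes Lipschitz and single-crossing gradients, non-degeneracy, and local strong monotonicity. Its single-crossing condition implies our margin condition. Lucier et al. [LPSZ24] independently proposed a minimum of two pacing bids. They prove $O(T^{7/8})$ stationary regret and a liquid welfare guarantee, and they also cover non-truthful auctions. Neither paper considers constraints with different scopes.

Kell and Panigrahi [KP16] separate laminar from general budgets in the adversarial AdWords problem. Their algorithm maintains labels that are computed jointly across the hierarchy, and their guarantees are competitive ratios. Our question is whether independent controllers can achieve vanishing regret. Appendix A discusses further connections.

## 2 The setup

There are $n$ campaigns and $T\ge2$ rounds. In round $t$, campaign $i$ has value $v_{it}\ge0$. A bid $b$ yields allocation $x_{it}(b)\in[0,1]$ and payment $p_{it}(b)$, with $0\le p_{it}(b)\le b\,x_{it}(b)$. Auctions are truthful: for every $y\ge0$, the bid $b=y$ maximizes $y\,x_{it}(b)-p_{it}(b)$. We normalize so that $\sum_i v_{it}\le1$ and $\sum_i\sup_b p_{it}(b)\le1$. Rounds are i.i.d. from an unknown distribution, and campaigns may be arbitrarily correlated within a round.

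**The optimization objective.** There are $m$ constraints. Constraint $j$ has a nonempty scope $S_j\subseteq[n]$, and every campaign lies in some scope. Its slack in round $t$ is
$$g_{jt}=\rho_j+\sum_{i\in S_j}\big(\tau_j v_{it}x_{it}(b_{it})-p_{it}(b_{it})\big).$$
A *budget* has $\rho_j>0$ and $\tau_j=0$. An *ROS constraint* has $\rho_j=0$ and target $\tau_j>0$. The advertiser's problem is
$$\max_{b}\ \sum_{t,i}v_{it}x_{it}(b_{it})\qquad\text{subject to}\qquad\sum_t g_{jt}\ge0\quad\text{for all }j.\tag{1}$$

### 2.1 The Bidding Algorithms

Service $j$ starts from $\lambda_{j1}>0$ and has a gain $\eta_j>0$. It proposes the multiplier $\kappa_{jt}$ and updates its dual variable as follows:
$$\kappa_{jt}=\tau_j+\frac1{\lambda_{jt}},\qquad \lambda_{j,t+1}=\lambda_{jt}\exp\Big(-\frac{\eta_j}{\sqrt T}\,g_{jt}\Big).\tag{2}$$
Campaign $i$ bids $k_{it}v_{it}$, where $k_{it}$ is given by one of the rules below. There is also a hard stop: a campaign bids zero once one of its budgets $\rho_jT$ has less than $1$ remaining.

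**Dual-Optimal Pacing.** Maximizing the Lagrangian of (1) gives
$$k_{it}=\frac{1+\sum_{j:\,i\in S_j}\lambda_{jt}\tau_j}{\sum_{j:\,i\in S_j}\lambda_{jt}}.\tag{3}$$

**Min Pacing.** Each campaign takes its lowest proposal:
$$k_{it}=\min_{j:\,i\in S_j}\kappa_{jt}.\tag{4}$$
For one campaign with one constraint of each type, this is the algorithm of [BBF+23], except that they implement the hard stop by capping the bid.

## 3 Theoretical Analysis of the Bidding Algorithms

Let $\mathsf{OPT}$ be the optimal value of (1) on the realized sequence, and let $\mathsf{Reward}$ be the value collected by the algorithm. We set $\mathsf{Regret}=\mathbb E[\mathsf{OPT}-\mathsf{Reward}]$. The violation of constraint $j$ is $(-\sum_t g_{jt})^+$. Define
$$V_i(k)=\mathbb E[v_{it}x_{it}(kv_{it})],\qquad P_i(k)=\mathbb E[p_{it}(kv_{it})],\qquad \varphi_i(k)=kV_i(k)-P_i(k).$$

**Assumption 3.1.** For some $\beta\in(0,1]$, the numbers $\rho_j+\tau_j$, $\eta_j$ and $\lambda_{j1}$ lie in $[\beta,1/\beta]$ for all $j$. Moreover, every ROS constraint satisfies $\sum_{i\in S_j}\varphi_i(\tau_j)\ge\beta$.

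The last condition says that bidding at the target earns positive expected slack. It is the strict feasibility condition used in [FPW23] to enforce an exact ROS constraint. If all constraints are budgets, Assumption 3.1 places no restriction on the distribution.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and the scopes are laminar. Then min pacing satisfies $\mathsf{Regret}\le C\sqrt T$, where $C$ depends only on $m$ and $\beta$.*

For bounds that are uniform over distributions, the order $\sqrt T$ is already unavoidable with a single budget [AG19, BLM23]. The proof of Theorem 3.2, in Appendix B, has four steps.

1. *Regular rounds.* In all but $O(\sqrt T)$ rounds in expectation, every proposal that is not overruled from above is bounded away from its target.
2. *Optimal levels.* The problem in expectation has an optimal solution of the form (4). Its multipliers order the campaigns into levels.
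3. *Induction over levels.* Two potentials per level bound the spending errors made at a distance from the optimal multipliers. The first also supplies the correctors.
4. *Regret analysis.* Integrating over the distance bounds the lost value.

The constraint guarantees do not need laminarity. They are proved in Appendix C.

**Theorem 3.3.** *Under Assumption 3.1, for arbitrary scopes and on every sample path, min pacing respects all budgets and violates each ROS constraint by at most $C\sqrt T\log T$. No hard stop occurs before round $T-C\sqrt T$. Here $C$ depends only on $\beta$.*

We next turn to crossing scopes. The proofs are in Appendix D.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds, all constraints are budgets, and each campaign lies in at most $D$ scopes. Then min pacing satisfies $\mathbb E[\mathsf{Reward}]\ge\mathbb E[\mathsf{OPT}]/D-C\sqrt T$, with $C$ depending only on $m$ and $\beta$. The factor $1/D$ cannot be improved for any $D$. Furthermore, every non-laminar family of scopes carries a budget instance, with $\beta=1/4$, on which $\mathsf{Regret}\ge T/8$.*

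**Corollary 3.5.** *Fix a family of scopes. Min pacing has $o(T)$ regret on every instance with these scopes that satisfies Assumption 3.1 if and only if the family is laminar. In that case the regret is $O(\sqrt T)$.*

Our last result allows arbitrary controllers, even ones that know the instance.

**Proposition 3.6.** *Let $S_1=\{1,3\}$ and $S_2=\{2,3\}$, and fix the types and targets of the two constraints. Let $F:[0,\infty)^2\to[0,\infty)$ be continuous, and suppose that for some $\lambda_1,\lambda_2>0$,*
$$F\Big(\tau_1+\frac1{\lambda_1},\ \tau_2+\frac1{\lambda_2}\Big)\ne\frac{1+\lambda_1\tau_1+\lambda_2\tau_2}{\lambda_1+\lambda_2}.$$
*Then there is a deterministic instance with positive ROS margins on which the following holds. Every policy whose multipliers in each round have the form $(\kappa_1,\kappa_2,F(\kappa_1,\kappa_2))$, possibly with some replaced by zero, has regret plus expected total violation $\Omega(T)$.*

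## A Related Work

**Dual-based pacing.** Lagrangian algorithms have $O(\sqrt T)$ regret for general packing constraints [BLM23] and for a budget together with an ROS constraint [FPW23]. Our proof of Theorem 3.3 follows [FPW23, BBF+23]. The guarantee in Theorem 3.4 adapts the primal-dual argument of [BLM23]. Yang et al. [YZK26] take the minimum of two multipliers computed from forecasts for a single campaign.

**Congestion control and polymatroids.** Reacting to the largest price on a path, instead of the sum of prices, is the MaxNet architecture [WAZ03], which leads to max-min fair rates. Global stability is known for some deterministic max-min schemes [LIPH]. On a polymatroid, lexicographic optimality is tied to separable optimization [Fuj80]. Step 2 below is a version of that static principle that also covers ROS constraints. Our contribution is the finite-horizon analysis of the stochastic dynamics.

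**Lyapunov methods.** Cancelling a fast oscillation with a small correction is the idea behind perturbed test functions [Kus84]. Potentials adapted to the directions in which a process is pushed at a boundary appear in [DW94]. We borrow these ideas but use no theorem from either source.

## B Proof of the regret bound of the min pacing algorithm

Throughout, $C$ and "constant" refer to positive numbers that depend only on $m$ and $\beta$. We may assume $T\ge\beta^{-2}$. By Lemma C.1, whose proof is independent of this appendix, removing the hard stop changes the reward by at most $C\sqrt T$. We therefore analyze the process without it.

Order the constraints by inclusion of scopes, arranging equal scopes in a chain. This gives a forest. Both (1) and the dynamics separate over its trees, so we assume a single tree with root $o$. We call constraints *nodes*, and write $a\preceq j$ if $a$ is $j$ or a descendant of $j$. The nodes covering campaign $i$ form a path to the root, the *path of $i$*. We usually omit the time index. Put
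$$K_j=\min_{a\succeq j}\kappa_a,\qquad K_j^+=\min_{a\succ j}\kappa_a,\qquad K_o^+=\infty.$$

The state is the scaled slack $\sigma_{jt}=T^{-1/2}\sum_{t'<t}g_{jt'}$. By (2), $\log\kappa_j=h_j(\sigma_j)$, where
$$h_j(y)=\log\big(\tau_j+e^{\eta_jy}/\lambda_{j1}\big),\qquad h_j'=\eta_j(1-\tau_je^{-h_j})\in(0,1/\beta],\qquad |h_j''|\le C.$$
Lemma C.1 gives $\kappa_j\ge\beta/e$ for every node and $\sigma_j\ge-C$ for every budget node.

Define the compact convex sets
$$\mathcal C_i=\{(V,P)\in[0,1]^2:\ kV-P\le\varphi_i(k)\text{ for all }k\ge0\},\qquad\mathcal C=\prod_i\mathcal C_i.$$
By truthfulness, $\mathcal C_i$ contains the expected value and payment of any random bid, even a clairvoyant one. Letting $k\to\infty$ shows that $\sum_iV_i\le1$ on $\mathcal C$. The function $\varphi_i$ is nonnegative and nondecreasing.

A *best response* to $k\in[0,\infty]$ is a maximizer of $kV-P$ over $\mathcal C_i$, or of $V$ if $k=\infty$. For finite $k$, the pair $(V_i(k),P_i(k))$ is one. For a point of $\mathcal C$, write
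$$G_j=\rho_j+\sum_{i\in S_j}(\tau_jV_i-P_i).$$
In round $t$ we evaluate such quantities at $(V_i(k_{it}),P_i(k_{it}))_i$, so that $G_j$ is the conditional mean of $g_{jt}$.

For a $C^2$ function $\Phi$ of the state, let $\mathcal D\Phi=\nabla\Phi\cdot G$ denote its *drift*. Write $\sigma_{t+y}=\sigma_t+y(\sigma_{t+1}-\sigma_t)$ for $y\in[0,1]$. Taylor's formula gives
$$\Big|\mathbb E\sum_t\mathcal D\Phi-\sqrt T\,\mathbb E[\Phi(\sigma_{T+1})-\Phi(0)]\Big|\le\frac C{\sqrt T}\,\mathbb E\sum_t\int_0^1|\nabla^2\Phi(\sigma_{t+y})|\,dy.\tag{5}$$

### B.1 Step 1: Regular Rounds

An ROS service whose proposal is near its target should gain slack. A budget below it can prevent this by blocking the profitable inventory, but then that budget gains slack instead. The first lemma makes this precise.

Fix an ROS node $j$, and let $\mathcal B$ be the set of budget nodes below it. Let $\psi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ up to $\tau_j-\beta/2$ and to $0$ from $\tau_j-\beta/4$ on. Set $\vartheta=\beta^2/(8m)$ and $\zeta_1=\vartheta\beta/2$.

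**Lemma B.1.** *Take any proposals $\kappa_a\in[\tau_a,\infty]$ with $\kappa_j\le\tau_j+\zeta_1$, and any best responses to the multipliers (4). Then*
$$G_j+\vartheta\sum_{a\in\mathcal B}\psi(\kappa_a)G_a\ \ge\ \zeta_1\mathbf 1\{K_j\ge\tau_j\}.$$

*Proof.* For $i\in S_j$ let $\pi_i=\tau_jV_i-P_i=\varphi_i(k_i)+(\tau_j-k_i)V_i$, and let $\Pi=\sum_{i\in S_j}\pi_i^+$. Since $k_i\le K_j$, we have $G_j\ge\Pi-(K_j-\tau_j)^+$.

If $\psi(\kappa_a)>0$, every $i\in S_a$ has $\pi_i\ge\beta V_i/4\ge\beta^2P_i/4$, so $G_a\ge\beta-4\Pi/\beta^2$. The left side of the claim is therefore at least
$$\Pi/2+\vartheta\beta\sum_{a\in\mathcal B}\psi(\kappa_a)-(K_j-\tau_j)^+.$$
This proves the claim if $K_j<\tau_j$, and also if some $\psi(\kappa_a)=1$.

Otherwise, let $j'\preceq j$ be an ROS node with the smallest target. Every $i\in S_{j'}$ then has $k_i\ge\tau_{j'}-\beta/2$. Hence
$$\pi_i\ge\varphi_i(\tau_{j'})-\tfrac\beta2V_i(\tau_{j'})-\zeta_1V_i.$$
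Summing over $S_{j'}$ and using Assumption 3.1 gives $\Pi\ge\beta/2-\zeta_1$. The claim follows because $\zeta_1\le\beta/16$. ∎

Given $\zeta>0$, call a round *regular* if every node with $\kappa_j=K_j$ has $\kappa_j\ge\tau_j+\zeta$.

**Lemma B.2.** *There is a constant $\zeta\in(0,\zeta_1]$ for which the expected number of irregular rounds is at most $C\sqrt T$. Moreover, $\mathbb E\sum_tG_j\ge-C\sqrt T$ for every $j$.*

*Proof.* Budget nodes always have $\kappa_j\ge\beta/e\ge\zeta_1$ and $\sigma_j\ge-C$. For an ROS node $j$, put
$$z=\sigma_j+\vartheta\sum_{a\in\mathcal B}\int_0^{\sigma_a}\psi(e^{h_a(y)})\,dy.$$
The integrands vanish for $y\ge C$, so $|z-\sigma_j|\le C$ along the process. The drift $\mathcal Dz$ is the left side in Lemma B.1.

Choose $z_0$, with $|z_0|\le C$, so that $z\le z_0$ implies $\kappa_j\le\tau_j+\zeta_1$. Then choose $\zeta$ so that $\kappa_j<\tau_j+\zeta$ implies $z\le z_0-1$. Let $f$ be smooth, with $f=0$ on $[z_0,\infty)$, $f'\in[-1,0]$, and $f'=-1$ on $(-\infty,z_0-1]$. Applying (5) and Lemma B.1 to $f(z)$ yields
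$$\sqrt T\,\mathbb Ef(z_{T+1})+\zeta_1\,\mathbb E\,\#\{t:\ z_t\le z_0-1,\ K_{jt}\ge\tau_j\}\le C\sqrt T.$$
The second term counts every round that $j$ makes irregular. The first term gives $\mathbb E\sigma_{j,T+1}\ge-C$. ∎

### B.2 Step 2: Optimal Levels

**Lemma B.3.** *There are proposals $\kappa_j^*\in[\tau_j,\infty]$, with multipliers $k_i^*$ given by (4), and best responses $(V_i^*,P_i^*)$ to these multipliers, with the following properties. The resulting slacks $\Delta_j:=G_j$ are nonnegative, and $\Delta_j=0$ whenever $\kappa_j^*<\infty$. If $\kappa_j^*=K_j^*$, then $\kappa_j^*\ge\tau_j+\zeta$. All $\kappa_j^*$ are at least $\beta$.*

*Proof.* Consider a game in which node $j$ chooses $y_j=\kappa_j/(1+\kappa_j)\in[\tau_j/(1+\tau_j),1]$ and receives $y_jG_j$. Campaign $i$ chooses $(V,P)\in\mathcal C_i$ and receives $yV-(1-y)P$, where $y$ is the smallest $y_j$ on its path. Payoffs are continuous, and linear in a player's own strategy. Kakutani's theorem therefore gives a pure equilibrium.

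If $G_j>0$, then $\kappa_j^*=\infty$. If $G_j<0$, then $\kappa_j^*=\tau_j$. In that case $\tau_jV_i^*-P_i^*\ge\varphi_i(k_i^*)\ge0$ on $S_j$, contradicting $G_j<0$.

A budget node with finite $\kappa_j^*$ has $0=G_j\ge\rho_j-\kappa_j^*$, so $\kappa_j^*\ge\beta$. Finally, an ROS node with $\kappa_j^*=K_j^*\le\tau_j+\zeta_1$ would contradict Lemma B.1, whose left side would be zero. ∎

List the distinct numbers among $\zeta$, the values $\tau_j+\zeta/2$, and the finite values $\kappa_j^*$ as $\theta_1<\dots<\theta_Q$. These are the *levels*, and $Q\le2m+1$. Put $\theta_0=\theta_1/e\ge1/C$ and $\theta_{Q+1}=\infty$. Write $\ell_q=\log\theta_q$, and for $0\le q\le Q$ define
$$\Gamma_q=\min(1,\ell_{q+1}-\ell_q),\qquad\nu_q=\frac1{\theta_q}-\frac1{\theta_{q+1}}\le\frac{\Gamma_q}{\theta_q},\qquad I_q=\{i:k_i^*\le\theta_q\}.$$

For a point of $\mathcal C$, define the underspend and the Lagrangian loss of campaign $i$ by
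$$u_i=P_i^*-P_i,\qquad L_i=V_i^*-V_i-u_i/k_i^*\ \ge0.$$
Also let
$$U_j^q=\sum_{i\in S_j\cap I_q}u_i,\qquad e_{ji}=u_i-\tau_j(V_i^*-V_i),\qquad c_{jq}=1-\tau_j/\theta_q.$$
We have $G_j=\Delta_j+\sum_{i\in S_j}e_{ji}$. Summation by parts over the levels gives, for every $q$,
$$G_j=\Delta_j+c_{jq}U_j^q-\tau_j\sum_{s<q}\nu_sU_j^s-\tau_j\sum_{i\in S_j\cap I_q}L_i+\sum_{i\in S_j\setminus I_q}e_{ji},\tag{6}$$
and likewise
$$\sum_i(V_i^*-V_i)=\sum_{q\le Q}\nu_qU_o^q+\sum_iL_i.\tag{7}$$

**Lemma B.4.** *We have $\mathbb E[\mathsf{OPT}]\le T\sum_iV_i^*$. Under min pacing, $\mathbb E\sum_tU_o^q\ge-C\sqrt T$ for every $q$.*

*Proof.* Take a point of $\mathcal C$ with all $G_j\ge-y$, where $y\ge0$. Let $\mathcal A_q$ be the set of maximal nodes with $\kappa_j^*\le\theta_q$. Their scopes partition $I_q$. We show by induction on $q$ that $U_j^q\ge-Cy$ for $j\in\mathcal A_q$. Note that $\mathcal A_0$ is empty.

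If $\kappa_j^*<\theta_q$, then $j\in\mathcal A_{q-1}$ and $U_j^q=U_j^{q-1}$. If $\kappa_j^*=\theta_q$, Lemma B.3 gives $\Delta_j=0$ and $c_{jq}\ge1/C$. For $s<q$, the quantity $U_j^s$ is a sum of terms $U_a^s$ with $a\in\mathcal A_s$, so it is at least $-Cy$. Since $S_j\subseteq I_q$ and $L_i\ge0$, equation (6) completes the induction. In particular, $U_o^q\ge-Cy$.

The expected time average of any feasible hindsight solution is a point of $\mathcal C$ with $y=0$, so (7) proves the first claim. By Lemma B.2, the expected time average of min pacing is such a point with $y=C/\sqrt T$. ∎

### B.3 Step 3: Induction over Levels

In every round the campaigns best respond to $k_i\ge\zeta$, so $V_i^*-V_i\le u_i/k_i$. Put
$$d_i=|\log k_i-\log k_i^*|,\qquad f_i=\frac{|u_i|}{\min(k_i,k_i^*)}.$$
We obtain
$$0\le L_i\le\Big(\frac1{k_i}-\frac1{k_i^*}\Big)u_i\le f_i\min(1,d_i),\qquad e_{ji}\ge\Big(1-\frac{\tau_j}{k_i}\Big)u_i,\qquad|e_{ji}|\le C|u_i|.\tag{8}$$
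In particular, $u_i\ge0$ when $k_i<k_i^*$, and $u_i\le0$ when $k_i>k_i^*$. Feasibility at the root gives $\sum_iP_i^*\le1/\beta$, so $\sum_i|u_i|\le C$.

For a random sequence $X_t$, write $\|X\|=\mathbb E\sum_{t\le T}|X_t|$. Fix $\varepsilon\in(0,\beta\zeta/4]$, to be chosen in Step 4. **No constant in Step 3 depends on $\varepsilon$.** For $0<\delta\le1$ define
$$\omega_\delta(\sigma)=1+\sum_j\sum_{q\le Q}\frac{\mathbf 1\{|h_j(\sigma_j)-\ell_q|\ge\delta\}}{|h_j(\sigma_j)-\ell_q|},\qquad\Omega(\delta)=\frac1{\sqrt T}\,\mathbb E\sum_t\int_0^1\omega_\delta(\sigma_{t+y})\,dy,$$
where a term with a zero indicator is zero. Also define
$$\Lambda=\Big\|\sum_iL_i\mathbf 1\{d_i\le\varepsilon\}\Big\|,\qquad N(\delta)=\Omega(\delta)+\Lambda.$$
The function $N$ is nonincreasing. Each term of $\omega_\delta$ has integral at most one over $\delta\in(0,1]$. Hence
$$\sqrt T\le\Omega(\delta)\le C\sqrt T/\delta,\qquad\int_0^1\Omega(\delta)\,d\delta\le C\sqrt T.\tag{9}$$

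Call a $C^2$ function $\Phi$ on $\mathbb R^m$ *$\delta$-smooth* if $|\Phi|\le C$, $|\nabla\Phi|\le C$ and $|\nabla^2\Phi|\le C\omega_\delta$. For such a function, (5) gives
$$\Big|\mathbb E\sum_t\mathcal D\Phi\Big|\le CN(\delta).\tag{10}$$

**Proposition B.5.** *For each $0\le q\le Q$ there is a constant $A\ge1$ such that the following hold whenever $0<A\delta\le\min(\Gamma_q,\varepsilon)$.*

*(a)* $\big\|\sum_{i\in I_q}f_i\mathbf 1\{d_i>A\delta\}\big\|\le CN(\delta)$.

*(b)* $\big\|\sum_{i\notin I_q}f_i\mathbf 1\{\log k_i\le\ell_{q+1}-A\delta\}\big\|\le CN(\delta)$.

*(c) Each node $j$ has a $\delta$-smooth corrector $Z_j^q$, with $|Z_j^q|\le C\delta$, such that*
$$\big\|(U_j^q-\mathcal DZ_j^q)\,\mathbf 1\{\log K_j^+>\ell_q+A\delta\}\big\|\le C\theta_qN(\delta).$$

For $q=0$ the proposition holds with $Z_j^0=0$, because $I_0=\emptyset$ and $k_i\ge\theta_1$. Now fix $q\ge1$. Increasing $A$ weakens the statement, so assume that it holds at all lower levels with one constant $A$. We prove it at level $q$ in Lemmas B.6 and B.7, after four preparations.

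**Negligible terms.** Call a sequence *negligible* if its norm is at most $C\theta_qN(\delta)$. Write $X\approx X'$ if $X-X'$ is negligible. By Lemma B.2, a sequence bounded by $C$ and supported on irregular rounds has norm at most $C\sqrt T$, and so is negligible.

**Live nodes.** Call $j$ *live* if $\tau_j+\zeta/2\le\theta_q$. The bound on $\varepsilon$ ensures that
$$1-\tau_j/k\ge1/C\qquad\text{if $j$ is live and }\log k\ge\ell_q-\varepsilon.\tag{11}$$
Thus a live node has $c_{jq}\in[1/C,1]$, and $h_j'\ge1/C$ wherever $h_j\ge\ell_q-\varepsilon$. Since $\tau_j+\zeta/2$ is itself a level, we also have:
$$\text{in a regular round, every node with }\kappa_j=K_j<\theta_{q+1}\text{ is live.}\tag{12}$$

**The lower-level terms in (6).** Let $A\delta\le\varepsilon$. For $s<q$, take $Z_j^s$ at the admissible scale $\delta_s=\min(\delta,\Gamma_s/A)$, and put $B_j=\sum_{s<q}\nu_sZ_j^s$. If $\delta_s<\delta$, then $\nu_s\theta_s\le\Gamma_s=A\delta_s$. In that case $\nu_sZ_j^s$ has a bounded Hessian, and (9) gives $\nu_s\theta_sN(\delta_s)\le CN(\delta)$. If $\delta_s=\delta$, we simply use $\nu_s\theta_s\le1$. It follows that $B_j$ is $\delta$-smooth, $|B_j|\le C\delta$, and
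$$\Big(\sum_{s<q}\nu_sU_j^s-\mathcal DB_j\Big)\mathbf 1\{\log K_j^+>\ell_{q-1}+A\delta\}\approx0.\tag{13}$$

**A ramp.** Let $R$ be smooth and convex, with $R=0$ on $(-\infty,0]$, $R'=1$ on $[\delta,\infty)$, and $R''\le C/\delta$.

The first lemma treats level $q$, together with any levels too close to it to be distinguished at scale $\delta$.

**Lemma B.6.** *There is a constant $A'\ge A$ such that, whenever $A'\delta\le\min(\Gamma_q,\varepsilon)$, parts (a) and (c) hold at level $q$ with constant $A'$, and*
$$\Big\|\sum_{i\notin I_q}f_i\mathbf 1\{\log k_i\le\ell_q+\delta\}\Big\|\le CN(\delta).\tag{14}$$

*Proof.* We will choose three constant multiples $w,w',w''$ of $\delta$, independently of $A'$. We then take $A'$ so large that $4w+w''<A'\delta\le\min(\Gamma_q,\varepsilon)$.

*Removing the lower levels.* Let $r<q$ be the largest index with $\Gamma_r\ge A\delta$. It exists because $\Gamma_0=1$. The induction hypothesis applies at level $r$ and scale $\delta$, and $\ell_q-\ell_{r+1}\le(q-1)A\delta$. Put
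$$M=I_q\setminus I_r,\qquad W_j=U_j^q-U_j^r,\qquad\tilde\sigma_j=\sigma_j-c_{jq}Z_j^r+\tau_jB_j.$$
Choose $w\ge\max(qA,1/\beta)\,\delta$ so that $|h_j(\tilde\sigma_j)-\log\kappa_j|\le w$ at all states.

Call a campaign $i\notin I_r$ *low* in a round if $\log k_i\le\ell_q-w$. Part (b) at level $r$ gives
$$\Big\|\sum_{i\text{ low}}f_i\Big\|\le CN(\delta),\qquad\text{and hence}\qquad\sum_{i\text{ low}}|u_i|\approx0.\tag{15}$$

*Constructing the corrector.* For a live node $j$, let
$$\xi_j=\frac{\tilde\sigma_j-h_j^{-1}(\ell_q-3w)}{c_{jq}},$$
which is well defined by (11). Define $Y_j$ from the leaves of the tree upward. Let $\hat Y_j$ be the sum of $Y_a$ over the children $a$ of $j$, and set
$$Y_j=\begin{cases}R(\xi_j)-R(\xi_j-\hat Y_j-w')&\text{if $j$ is live},\\ \hat Y_j&\text{otherwise}.\end{cases}$$
For a live node, this is a smoothed version of $\xi_j$ clipped to $[0,\hat Y_j+w']$. In particular, $0\le Y_j\le mw'$.

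Let $\alpha_j$ and $\gamma_j$ be the partial derivatives of $Y_j$ with respect to $\xi_j$ and $\hat Y_j$. For nodes that are not live, $(\alpha_j,\gamma_j)=(0,1)$. In all cases $\alpha_j,\gamma_j\ge0$ and $\alpha_j+\gamma_j\le1$.

For a live node, $\log\kappa_j\ge\ell_q-w$ implies $\xi_j\ge\beta w\ge\delta$. By (11), we can choose $w'$ so that $\log\kappa_j\le\ell_q+w$ implies $\xi_j\le w'$. Since $h_j'\le1/\beta$, we can then choose $w''>w$ so that $\log\kappa_j\ge\ell_q+w''$ implies $\xi_j\ge(m+1)w'+\delta$. These choices give three properties:

1. If $\log\kappa_j\ge\ell_q-w$, then $\alpha_j+\gamma_j=1$.
2. If $j$ is live and $\log\kappa_j\le\ell_q+w$, then $\gamma_j=0$.
3. If $\log\kappa_j\ge\ell_q+w''$, then $(\alpha_j,\gamma_j)=(0,1)$.

The two ramps defining $Y_j$ have nonzero second derivative only when $\log\kappa_j-\ell_q$ lies in $[-4w,-w]$ or in $[w,w'']$. At such states $1/\delta\le C\omega_\delta$. By the chain rule and induction up the tree, every $Y_j$ is $\delta$-smooth.

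Define the weights
$$\mu_a=\alpha_a\prod_{j\succ a}\gamma_j,\qquad\bar\mu_i=\sum_{a:\,i\in S_a}\mu_a.$$
Then $\mathcal DY_o=\sum_{a\text{ live}}\mu_a\mathcal D\xi_a$. Telescoping along the path of $i$ gives $\bar\mu_i\le1-\prod_{a:\,i\in S_a}\gamma_a$, with equality if $\alpha_a+\gamma_a=1$ along the whole path. Properties 1–3 and (12) now give
$$\bar\mu_i=1\ \text{ in a regular round with }|\log k_i-\ell_q|\le w,\qquad\bar\mu_i=0\ \text{ if }\log k_i\ge\ell_q+w''.\tag{16}$$

*Computing the drift.* If $\mu_a>0$, then $a$ is live and $\log\kappa_a<\ell_q+w''$. If the round is also regular, then $\log K_a^+>\ell_q+w$. Otherwise the ancestor attaining $K_a^+$ would be live by (12), and its $\gamma$ would vanish by Property 2. So (13) and part (c) at level $r$ apply, and (6) yields
$$\mu_a\mathcal D\tilde\sigma_a\approx\mu_a\Big(\Delta_a+c_{aq}W_a-\tau_a\sum_{i\in S_a\cap I_q}L_i+\sum_{i\in S_a\setminus I_q}e_{ai}\Big).$$

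The terms containing $L_i$ are negligible, for the following reasons.

- For $i\in I_r$, we have $L_i\le L_i\mathbf 1\{d_i\le\varepsilon\}+f_i\mathbf 1\{d_i>A\delta\}$, and part (a) at level $r$ applies.
- For low campaigns, we use (8) and (15).
- If $\mu_a>0$, every other $i\in M\cap S_a$ has $d_i\le w+w''\le\varepsilon$, so its loss is counted in $\Lambda$.

By (15), we may also discard $e_{ai}$ for low campaigns. Therefore $\mu_a\mathcal D\xi_a\approx\mu_a(W_a+E_a)$, where
$$E_a=\frac1{c_{aq}}\Big(\Delta_a+\sum_{i\in S_a\setminus I_q,\ i\text{ not low}}e_{ai}\Big).$$
When $\mu_a>0$, each campaign in this sum has $k_i<\theta_{q+1}\le k_i^*$. By (8) and (11), it satisfies $e_{ai}\ge|u_i|/C$. Summing over live nodes gives
$$W_o-\mathcal DY_o\approx\sum_{i\in M}(1-\bar\mu_i)u_i-\sum_a\mu_aE_a.\tag{17}$$

In a regular round, (16) shows that any $i\in M$ that is not low has either $\bar\mu_i=1$ or $k_i>k_i^*$. In the latter case $u_i\le0$. Hence
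$$W_o-\mathcal DY_o\approx-X,\qquad\text{where}\quad X=\sum_{i\in M}(1-\bar\mu_i)|u_i|+\sum_a\mu_aE_a\ \ge0.$$
Lemma B.4 gives $\mathbb E\sum_tU_o^q\ge-C\sqrt T$. Part (c) at level $r$, applied at the root, and (10) give $\mathbb E\sum_tU_o^r\le C\theta_rN(\delta)$. Applying (10) to $Y_o$ as well, we conclude that
$$\|X\|\le C\theta_qN(\delta).\tag{18}$$

*Deducing the claims.* Every $i\notin I_r$ that is not low has $f_i\le C|u_i|/\theta_q$.

For (a), the campaigns in $I_r$ are covered by induction. A campaign $i\in M$ with $d_i>w+w''$ is either low or has $\bar\mu_i=0$. So (15) and (18) prove (a).

For (14), consider a regular round. A campaign counted in (14) is either low or has $\bar\mu_i=1$. In the second case it contributes at least $|u_i|/C$ to $\sum_a\mu_aE_a$. Again (15) and (18) apply.

For (c), set $Z_j^q=Z_j^r+Y_j$. On the event $\log K_j^+>\ell_q+w''$, all strict ancestors of $j$ have $(\alpha,\gamma)=(0,1)$. On this event $\mathcal DY_j=\sum_{a\preceq j}\mu_a\mathcal D\xi_a$, and the derivation of (17) gives
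$$W_j-\mathcal DY_j\approx\sum_{i\in M\cap S_j}(1-\bar\mu_i)u_i-\sum_{a\preceq j}\mu_aE_a.$$
The right side is at most $X$ in absolute value. Combining (18) with part (c) at level $r$ proves (c). ∎

The second lemma treats multipliers between two consecutive levels.

**Lemma B.7.** *Part (b) holds at level $q$ with some constant $A''\ge A'$.*

*Proof.* Use the correctors from Lemma B.6 to redefine
$$\tilde\sigma_j=\sigma_j-c_{jq}Z_j^q+\tau_jB_j.$$
Choose a new constant multiple $w\ge A'\delta$ of $\delta$ such that $|h_j(\tilde\sigma_j)-\log\kappa_j|\le w$. Put $w_1=20mw$, and take $A''$ with $A''\delta\ge A'w_1$.

Part (a) at level $q$ shows that $\sum_{i\in I_q}L_i\approx0$. Hence (6), (13) and part (c) give
$$\mathcal D\tilde\sigma_a\approx\Delta_a+\sum_{i\in S_a\setminus I_q}e_{ai}\qquad\text{on the event }\log K_a^+>\ell_q+w.\tag{19}$$

*Constructing the potential.* Write $\bar\Gamma=\ell_{q+1}-\ell_q\ge w_1$. Let $\psi$ now denote a smooth nonincreasing cutoff with $|\psi'|\le C/\delta$, equal to $1$ up to $\bar\Gamma-5w$ and to $0$ from $\bar\Gamma-4w$ on. If $q=Q$, take $\psi\equiv1$. For live nodes define
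$$\chi(y)=\int_0^ye^{-y'}\psi(y')\,dy',\qquad y_a=h_a(\tilde\sigma_a)-\ell_q-2w,\qquad z_a=\chi(y_a).$$
For live $j$, let
$$H_j=\Big(\sum_{a\succeq j,\ a\text{ live}}\frac1{z_a}\Big)^{-1}$$
if all these $z_a$ are positive, and let $H_j=0$ otherwise. The potential is $\Phi=\sum_{j\text{ live}}R(H_j-\delta)$.

*Smoothness.* The $j$th summand vanishes unless all its $z_a$ exceed $\delta$, so it is $C^2$. It is at most $1$. Where it is nonzero, $\partial H_j/\partial z_a=H_j^2/z_a^2\le1$, and the second partial derivatives of $R(H_j-\delta)$ with respect to $z_a,z_{a'}$ are bounded by $C/z_a$. For the term containing $R''$, this uses $H_j\le2\delta$ on its support.

Only indices with $\chi'(y_a)>0$ contribute through these second derivatives. Such an index has $\delta<y_a<\bar\Gamma-4w$, and therefore
$$z_a\ge1-e^{-y_a/2}\ge\tfrac13\min(1,y_a),\qquad w<\log\kappa_a-\ell_q\le y_a+3w\le Cy_a.\tag{20}$$
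It follows that $1/z_a\le C\omega_\delta$. Finally, $|\chi''|\le1$ on $(0,\infty)$ except where $\psi'\ne0$. There $|\chi''|\le C/\delta$ and $\ell_{q+1}-\log\kappa_a\in[w,4w]$, so again $|\chi''|\le C\omega_\delta$. Thus $\Phi$ is $\delta$-smooth.

*Computing the drift.* The chain rule gives $\mathcal D\Phi=\sum_{a\text{ live}}\mu_a\mathcal D\tilde\sigma_a$, with new weights $0\le\mu_a\le C$. If $\mu_a>0$, then $\kappa_a<\theta_{q+1}$, and every live $j\succeq a$ has $\log\kappa_j>\ell_q+w$. In a regular round, (12) then gives $\log K_a^+>\ell_q+w$, so (19) applies. By (14), we may discard campaigns with $k_i<\theta_q$. Using (8) and (11), we obtain
$$\mathcal D\Phi\approx\sum_a\mu_a\Big(\Delta_a+\sum_{i\in S_a\setminus I_q,\ k_i\ge\theta_q}e_{ai}\Big)\ \ge\ \frac1C\sum_{i\notin I_q,\ k_i\ge\theta_q}|u_i|\sum_{a:\,i\in S_a}\mu_a.\tag{21}$$

Consider a regular round and a campaign $i\notin I_q$ with
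$$\ell_q+w_1\le\log k_i\le\ell_{q+1}-4w.\tag{22}$$
Let $a$ attain the minimum on its path. Then $a$ is live by (12), and $17mw\le y_a\le\bar\Gamma-5w$. Each live ancestor $j$ has $y_j\ge y_a-2w\ge y_a/2$. Since $\chi$ is nondecreasing and concave, $z_j\ge z_a/2$.

Together with (20), this gives $H_a\ge z_a/(2m)\ge2\delta$. Consequently $R'(H_a-\delta)=1$ and $\partial H_a/\partial z_a\ge1/(4m^2)$. Moreover, $\chi'(y_a)=e^{-y_a}\ge\theta_q/k_i$ and $h_a'(\tilde\sigma_a)\ge1/C$. Hence $\mu_a\ge\theta_q/(Ck_i)$.

Each such campaign therefore contributes at least $\theta_qf_i/C$ to (21). By (10), the sum of $f_i$ over campaigns satisfying (22) has norm at most $CN(\delta)$. The remaining range $\log k_i\le\ell_q+w_1$ is covered by (14) at the admissible scale $w_1$, since $N(w_1)\le N(\delta)$. ∎

The two lemmas complete the inductive step. There are at most $2m+1$ steps, so all constants depend only on $m$ and $\beta$. This proves Proposition B.5.

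### B.4 Step 4: Regret Analysis

Let $A$ be a constant that works at every level. At level $Q$ we have $\Gamma_Q=1$ and $\ell_{Q+1}=\infty$. Parts (a) and (b) therefore give
$$\Big\|\sum_if_i\mathbf 1\{d_i>y\}\Big\|\le CN(y/A)\qquad\text{for }0<y\le\varepsilon.\tag{23}$$
By (8), $L_i\mathbf 1\{d_i\le\varepsilon\}\le\int_0^\varepsilon f_i\mathbf 1\{d_i>y\}\,dy$. Integrating (23) and using (9),
$$\Lambda\le C\int_0^\varepsilon\big(\Omega(y/A)+\Lambda\big)\,dy\le C\sqrt T+C\varepsilon\Lambda.$$
Here $\Lambda$ is finite and $C$ does not depend on $\varepsilon$. We now fix $\varepsilon$ to be a constant with $C\varepsilon\le1/2$. Then $\Lambda\le C\sqrt T$, and so $N(\delta)\le C\sqrt T/\delta$. Using (23) once more, with $y=\varepsilon$, gives
$$\Big\|\sum_iL_i\Big\|\le C\sqrt T.$$

For each $q$, apply part (c) at the root with $\delta=\min(\Gamma_q,\varepsilon)/A$. Together with (10), it gives
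$$\nu_q\,\mathbb E\sum_tU_o^q\le C\nu_q\theta_qN(\delta)\le C\,\Gamma_q\sqrt T/\delta\le C\sqrt T.$$
Finally, Lemma B.4 and (7) yield
$$\mathsf{Regret}\le\sum_{q\le Q}\nu_q\,\mathbb E\sum_tU_o^q+\Big\|\sum_iL_i\Big\|+C\sqrt T\le C\sqrt T,$$
where the added $C\sqrt T$ accounts for the hard stop. This proves Theorem 3.2. ∎

## C Proof of Theorem 3.3

We may assume $T\ge\beta^{-2}$, so that $\eta_j/\sqrt T\le1$. With or without the hard stop, every $i\in S_j$ bids at most $\kappa_{jt}v_{it}$. Therefore
$$g_{jt}\ge\max\big(-1,\ \rho_j-1/\lambda_{jt}\big).\tag{24}$$

**Lemma C.1.** *For arbitrary scopes, all proposals are at least $\beta/e$. Every budget has $\sum_{t'\le t}g_{jt'}\ge-C\sqrt T$ for all $t$. The processes with and without the hard stop agree until round $T-C\sqrt T$.*

*Proof.* An ROS proposal is at least $\tau_j\ge\beta$. By (24), a budget's dual variable can increase only when it is below $1/\rho_j\le1/\beta$, and then by a factor of at most $e$. Hence $\lambda_{jt}\le e/\beta$. By (2), this gives the first two claims. The budget remaining after round $t$ is thus at least $\rho_j(T-t)-C\sqrt T$, which gives the third. ∎

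The hard stop enforces the budgets, because total spend per round is at most one. For an ROS constraint, let $t$ be the last round with $\lambda_{jt}\le T$. By (2), the violation accumulated before round $t$ is at most $C\sqrt T\log T$. By (24), round $t$ adds at most $1$, and each later round adds at most $1/T$. ∎

## D Analysis of crossing scopes

### D.1 Proof of Theorem 3.4

**The guarantee.** As before, assume $T\ge\beta^{-2}$ and remove the hard stop. The dual variables are bounded, and $e^{-y}\le1-y+y^2$ for $y\ge-1$. Summing (2) over time therefore gives $\sum_t\lambda_{jt}g_{jt}\le C\sqrt T$.

Let $(\bar V,\bar P)\in\mathcal C$ be the expected time average of a feasible hindsight solution. In any round, $1/k_i$ is the largest $\lambda_j$ among the budgets covering $i$. Hence
$$\sum_i\frac{\bar P_i}{k_i}\le\sum_j\lambda_j\rho_j\le\sum_j\lambda_jG_j+D\sum_i\frac{P_i(k_i)}{k_i}.$$
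We also have $\bar V_i-\bar P_i/k_i\le V_i(k_i)-P_i(k_i)/k_i$ and $P_i(k_i)/k_i\le V_i(k_i)$. Combining these inequalities,
$$\sum_i\bar V_i\le D\sum_iV_i(k_i)+\sum_j\lambda_jG_j.$$
Summing over rounds and taking expectations proves the guarantee.

**Tightness.** Take campaigns $0,1,\dots,D$ and budgets with scopes $\{0,j\}$ for $j=1,\dots,D$. For $D=2$, this is the arrangement of scopes in the introductory example of [KP16]. Let $\rho_j=\rho=1/(D+2)$ and $\eta_j=\lambda_{j1}=1$.

Each campaign faces the same second-price auction in every round and wins ties. Campaign $0$ has value $2\rho$ and price $2\rho$. Every other campaign has value $\rho/(1+\epsilon)$ and price $\rho$, where $\epsilon>0$.

All proposals are equal, and they alternate between $1$ and $e^{-\rho/\sqrt T}$ until all budgets stop together. Only campaign $0$ ever wins, so $\mathsf{Reward}\le\rho T$. Winning all auctions of the other campaigns is feasible, so $\mathsf{OPT}\ge D\rho T/(1+\epsilon)$. Letting $\epsilon\to0$ proves tightness.

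**Any non-laminar family.** Choose two crossing scopes. Embed the example with $D=2$ and $\epsilon=1/3$, using one campaign in their intersection and one in each difference. Give all other campaigns zero values and payments. Make all other constraints budgets with $\rho_j=\eta_j=\lambda_{j1}=1$. Their proposals never fall below $1$, so they do not affect the outcome. The regret is at least $3T/8-T/4=T/8$. ∎

### D.2 Proof of Proposition 3.6

Let $k_1^\circ,k_2^\circ,k_3^\circ$ be the multipliers (3) at $(\lambda_1,\lambda_2)$. By hypothesis, $F(k_1^\circ,k_2^\circ)\ne k_3^\circ$.

Give campaign $i$ a fixed value $v_i>0$ and the truthful auction
$$x_i(b)=\Psi_i(b/v_i),\qquad p_i(b)=v_i\int_0^{b/v_i}y\,d\Psi_i(y).$$
Here $\Psi_i$ is a distribution function supported on $[0,2k_i^\circ]$, with positive density there. Small values $v_i$ satisfy the normalization, and all ROS margins are positive.

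We arrange that both constraints are tight at $k^\circ$. For a budget, this defines $\rho_j$. For an ROS constraint $j$, we need
$$v_j\int_0^{k_j^\circ}(\tau_j-y)\,d\Psi_j(y)=P_3(k_3^\circ)-\tau_jV_3(k_3^\circ).$$
Since $0<\tau_j<k_j^\circ$, the left side covers a neighborhood of zero as $\Psi_j$ varies. So the equation can be met once $v_3$ is small enough.

Let $V^\circ=\sum_iV_i(k_i^\circ)$. Bidding with $k^\circ$ is feasible, so $\mathsf{OPT}\ge TV^\circ$. In a round with multipliers $k$,
$$\sum_iV_i(k_i)+\sum_j\lambda_jg_{jt}=\sum_j\lambda_j\rho_j+\sum_i\Big(\sum_{j:\,i\in S_j}\lambda_j\Big)v_i\int_0^{k_i}(k_i^\circ-y)\,d\Psi_i(y).$$
This expression equals $V^\circ$ at $k=k^\circ$. Outside any fixed neighborhood of $k^\circ$, it is at most $V^\circ-c$ for some $c>0$.

Since $F$ is continuous and all $k_i^\circ$ are positive, some neighborhood of $k^\circ$ contains no multiplier vector available to the policy. Summing over rounds gives, on every sample path,
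$$\mathsf{OPT}-\mathsf{Reward}+\sum_j\lambda_j\Big(-\sum_tg_{jt}\Big)\ge cT.\tag{25}$$
Thus $\mathsf{Regret}+\sum_j\lambda_j\,\mathbb E[\text{violation of }j]\ge cT$, and at least one of the regret and the expected total violation is $\Omega(T)$.

Regret can be negative when a constraint is violated. The sum in Proposition 3.6 is therefore to be read either with the weights $\lambda_j$ in (25) or with regret replaced by its positive part. Inequality (25) proves both forms; we make no claim about the unweighted signed sum. ∎
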